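\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[left=2.5cm, right=2.5cm, top=2.25cm, bottom=2.25cm]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\tv}{\mathbf{t}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\hv}{\mathbf{h}}
\newcommand{\qv}{\mathbf{q}}
\newcommand{\etav}{\boldsymbol{\eta}}
\newcommand{\LNN}{L_{\rm NN}}
\newcommand{\head}[1]{\vspace{0.1in}\noindent{\bf #1}}

\title{On the large sample risk of nearest neighbor classifiers\\ based on minimum distances}
\author{Claude}
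\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The MDist classifier replaces each observation by its minimum distances from the competing classes and applies the nearest neighbor rule to these features. It was designed for high-dimensional data. We ask what it costs when the dimension is fixed and the sample size grows. We find its limiting misclassification rate $L_1$ without any smoothness assumption on the class densities, and we show that it can violate the Cover--Hart bound of twice the Bayes risk $R^*$. For two classes, the correct inequality is
$$L_1\le 2R^*(1-R^*)\big\{1+(1-2R^*)\arctan(1-2R^*)\big\},$$
and it is sharp for every value of $R^*$, in every dimension and for every norm. So the factor $2$ becomes $2+\pi/2$, and this is also the best factor for any number of classes with a common support. If the distances of $r$ neighbors from each class are used, the factor $2$ is restored if and only if $r\ge 3$.
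\end{abstract}

\section{Introduction}

Much of the appeal of the nearest neighbor ($1$-NN) classifier comes from a guarantee due to \cite{cover}. As the training sample grows, its misclassification rate tends to a limit $\LNN$ that is at most twice the Bayes risk $R^*$. For two classes, one has the sharp inequality
\begin{equation}\label{eq:CH}
\LNN\le 2R^*(1-R^*),
\end{equation}
and no smoothness of the class distributions is needed \citep[see][]{stone,dgl}. This guarantee is of little help in high-dimension, low-sample-size (HDLSS) problems. There, pairwise distances concentrate, and a difference in scale can make the $1$-NN classifier assign all observations to one class \citep{hall}. The remedies in the literature include scale adjustments \citep{chan}, data-dependent dissimilarities \citep{pal,roy,ghosh26} and transformations based on average or inter-point distances \citep{dutta}.

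\cite{ghosh} proposed a particularly simple remedy. With $J$ classes, they map a point to the vector of its $J$ minimum distances from the training samples of these classes. For a training observation, this vector is computed after leaving the observation out. The $1$-NN rule applied to these vectors is called the MDist classifier. Using the distances of the first $r$ neighbors from each class gives the rMDist classifier, and using the $\ell_1$ norm in place of the $\ell_2$ norm gives the MDist1 and rMDist1 classifiers. These authors proved that, for fixed sample sizes and under suitable separation conditions, the error rates of MDist and MDist1 vanish as the dimension diverges.

A user seldom knows which asymptotic regime describes the data at hand. It is therefore natural to ask whether these classifiers keep the guarantee of the rule they replace. One may expect so, since the $1$-NN decision is itself a function of the minimum distances. The following two examples show that this expectation is wrong.

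\head{Example 1:} {\it The observation $\X$ has the density $1/(2N|x_1|)$ on the set $\{\x\in\R^d: e^{-N}<|x_1|<1,\ 0<x_2,\ldots,x_d<1\}$. It is put in Class-1 if its first coordinate is positive and in Class-2 otherwise, and then its label is switched with probability $\epsilon\in(0,1/2]$.}

\head{Example 2:} {\it The two classes have equal priors. They are normal with the dispersion matrix ${\bf I}_d$ and the mean vectors $\pm(\Delta/2,0,\ldots,0)^\top$.}

\vspace{0.1in}
In Example 1 with $\epsilon=0.05$, the Bayes risk is $5\%$ and $\LNN$ is $9.5\%$. We shall see that, for large $N$, the limiting error rate of the MDist classifier is about $15.8\%$. In Example 2, for well separated classes in a sufficiently high dimension, that limit is close to $\pi^2/4\approx 2.47$ times the Bayes risk. In this article, we find exactly how large this loss can be, and how many neighbors per class are needed to get the factor $2$ back.

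We are not aware of any earlier large sample result for these classifiers. The closest work is of three kinds. First, it is well known that the volume of the $r$-th nearest neighbor ball has a limiting gamma distribution. This fact underlies many estimators of entropies and divergences \citep[see, e.g.,][]{leonenko,poczos,ryu}. Second, \cite{gweon} insert class-wise neighbor distances into a fixed formula to estimate posterior probabilities, but they do not train a classifier on these distances. Third, \cite{rimanic} study nearest neighbor classification after a feature transformation that does not depend on the training sample. Neither their analysis nor that of \cite{cover} applies here. As in stacked generalization \citep{wolpert}, our feature vectors are computed from the labels of the other observations. They depend on one another and on the feature vector of the test case, and their distribution changes with the sample size. Even if one ignores these difficulties, using the Cover--Hart bound twice only suggests the factor $4$.

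In Section 2, we obtain the limiting misclassification rate of the rMDist classifier. In Section 3, we compare it with the Bayes risk, first for $r=1$ and then for larger $r$. There we also examine the use of the $k$-NN rule in the feature space. Section 4 has some concluding remarks, and the proofs are collected in the Appendix.

\section{Limiting misclassification rate}

Let the training observations $(\X_1,Y_1),\ldots,(\X_n,Y_n)$ and the test case $(\Z,Y_0)$ be independent copies of $(\X,Y)$, which takes values in $\R^d\times\{1,\ldots,J\}$ with $J\ge2$. Fix $r\ge1$ and a norm $\|\cdot\|$ on $\R^d$. The feature vector of a point lists its distances from its first $r$ neighbors in Class-1, then those in Class-2, and so on. A training observation is not counted as its own neighbor. The rMDist classifier gives $\Z$ the label of the training observation whose feature vector is closest to that of $\Z$ in the Euclidean norm $|\cdot|$ of $\R^{Jr}$. Ties among the feature vectors may be broken in any way. The rule may also be defined arbitrarily on the event, of vanishing probability, that some class has at most $r$ observations. Since $\|\cdot\|$ is arbitrary, our results cover MDist1 and rMDist1 as well. We make the following assumptions.

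\begin{enumerate}
\item[(B1)] Each class has a positive prior probability and a Lebesgue density. We write $g_j$ for their product in Class-$j$.
\item[(B2)] If $J\ge3$, the sets $\{g_j>0\}$, $j=1,\ldots,J$, coincide up to null sets.
\end{enumerate}

So, for two classes, we assume only that densities exist. This assumption cannot simply be dropped. Suppose that $\X$ takes two values with equal probabilities, and the posterior probabilities of Class-1 at these values are $\epsilon$ and $1-\epsilon$. Then all feature vectors are eventually zero. A rule that sees only these vectors has error rate $1/2$, however small $\epsilon>0$ may be.

Put $g=\sum_j g_j$, $\eta_j=g_j/g$ and $\etav=(\eta_1,\ldots,\eta_J)$. Then $R^*=1-E\max_j\eta_j(\X)$ and $\LNN=1-E|\etav(\X)|^2$. Let ${\cal O}=\{\x:\min_jg_j(\x)>0\}$ be the region where the classes overlap. Take independent gamma variables $G_1,\ldots,G_J$ with shape $r$ and scale $1$, independent of $(\X,Y)$, and define
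$$T_j=\frac{G_j}{g_j(\X)}\in(0,\infty],\qquad \T=(T_1,\ldots,T_J),\qquad q_j(\T)=P(Y=j\mid\T).$$
Here $T_j$ has the limiting distribution of $n$ times the volume of the ball that reaches the $r$-th neighbor from Class-$j$. We write $\qv=(q_1,\ldots,q_J)$.

\begin{theorem}
Under (B1) and (B2), as $n\to\infty$, the misclassification probability of the rMDist classifier converges to
$$L_r=1-E|\qv(\T)|^2=\LNN+E|\etav(\X)-\qv(\T)|^2 .$$
The sequence $L_1,L_2,\ldots$ is non-increasing, and it converges to $\LNN$. For each $r$, we have $L_r>\LNN$ unless $\etav$ is almost everywhere constant on ${\cal O}$.
\end{theorem}

Note that $L_r$ does not depend on the norm. The $\ell_1$ and $\ell_2$ versions, which can behave very differently in HDLSS problems, have the same large sample error. Neither of them improves on the $1$-NN classifier. The excess is the mean squared error of recovering the posterior probabilities from the noisy density estimates $1/T_j$. If $\ev_1,\ldots,\ev_J$ denote the unit vectors of $\R^J$, we can also write
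\begin{equation}\label{eq:var}
L_r=\min_{\hv}E|\ev_Y-\hv(\T)|^2,
\end{equation}
where the minimum is over measurable functions. All our upper bounds come from suitable choices of $\hv$ in this formula.

\section{Comparison with the Bayes risk}

\subsection{Classification based on one neighbor from each class}

Our main result is the counterpart of (\ref{eq:CH}) for the MDist classifier.

\begin{theorem}
Assume (B1) and (B2).
\begin{enumerate}
\item[(a)] If $J=2$, then $L_1\le\Psi(R^*)$, where
$$\Psi(R)=2R(1-R)\big\{1+(1-2R)\arctan(1-2R)\big\}.$$
\item[(b)] In Example 1, we have $R^*=\epsilon$, and $L_1\to\Psi(\epsilon)$ as $N\to\infty$. So, in every dimension, the bound in (a) cannot be improved at any value of $R^*$.
\item[(c)] For every $J\ge2$,
$$L_1\le\Big(1+\frac\pi4\Big)\LNN\qquad\mbox{and}\qquad L_1\le\Big(2+\frac\pi2\Big)R^*.$$
Both constants are the best possible for every $d$ and every $J$.
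\end{enumerate}
\end{theorem}

\begin{table}[h]
\centering
\begin{tabular}{|l|ccccc|}\hline
Bayes risk & 1 & 5 & 10 & 20 & 30\\ \hline
$1$-NN & 1.98 & 9.50 & 18.00 & 32.00 & 42.00\\
MDist & 3.48 & 15.77 & 27.72 & 42.38 & 48.39\\ \hline
\end{tabular}
\caption{Worst-case limiting misclassification rates (in \%) for two classes, from (\ref{eq:CH}) and Theorem 2.\label{tab:1}}
\end{table}

Table \ref{tab:1} compares the two bounds. Example 1 with a small $\epsilon$ explains the additional term. The $1$-NN classifier errs when the label of either the test case or its neighbor has been switched, and this accounts for about $2\epsilon$. The MDist classifier has the same two sources of error, and it has a third one. A point that lies close to a switched observation has a feature vector typical of the other half of the space. Such points make up a proportion of order $\epsilon$, and they are matched with training observations from the wrong half. They also attract test cases from that half.

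The next theorem shows that the factor $2$ is exceeded even in the normal location problem.

\begin{theorem}
In Example 2, for every $r\ge1$,
$$\lim_{\Delta\to\infty}\ \lim_{d\to\infty}\ \frac{L_r}{R^*}=\frac\pi2\cdot\frac{\Gamma(r+\frac12)\,\Gamma(r-\frac12)}{\Gamma(r)^2}.$$
For the MDist classifier, this limit is $\pi^2/4$.
\end{theorem}

Here the sample size goes to infinity first, so there is no conflict with the HDLSS results of \cite{ghosh}.

\subsection{Classification based on several neighbors from each class}

\cite{ghosh} found in their experiments that using several neighbors from each class usually helps. Theorem 1 supports this finding, but it also shows that, in general, no finite $r$ brings the error down to $\LNN$. Since $2$ is already the best factor for $\LNN$, it is not clear that any finite $r$ can restore it. For given $d$ and $J$, let $C_r$ be the smallest constant such that $L_r\le C_rR^*$ in all problems satisfying (B1) and (B2).

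\begin{theorem}
For every $d\ge1$ and $J\ge2$,
$$C_1=2+\frac\pi2,\qquad 2.07<C_2\le3,\qquad C_r=2\ \mbox{ for all } r\ge3.$$
Thus the limiting error rate of the rMDist classifier is always at most twice the Bayes risk if and only if $r\ge3$.
\end{theorem}

The threshold has a simple interpretation. In Example 1, there is a gap of $2\epsilon^2$ between $\LNN$ and $2R^*$. A feature vector becomes misleading when $r$ switched observations fall close to the point, which has probability of order $\epsilon^r$. For $r=2$, this effect has the same order as the gap, and it turns out to be larger. For $r=3$, it is of smaller order. To prove the bound for all distributions and any number of classes, we use an integration by parts identity for the gamma distribution.

\subsection{Voting in the feature space}

\cite{ghosh} also mention that the $k$-NN rule may be applied to the features. For two classes and odd $k$, define
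$$\alpha_k(p)=p\,P\{{\rm Bin}(k,p)<k/2\}+(1-p)\,P\{{\rm Bin}(k,p)>k/2\}.$$

\begin{theorem}
Let $J=2$ and $r=1$, and assume (B1). If the $k$-NN rule with a fixed odd $k$ is used in the feature space, the misclassification probability converges to $L_{1,k}=E\,\alpha_k(q_1(\T))$. In every problem, $\lim_{k\to\infty}L_{1,k}\le\LNN$. However, for every $k$ and $d$, there is a problem with $L_{1,k}>2R^*$.
\end{theorem}

So the two ways of using more neighbors are not equivalent. Three neighbors per class in the construction of the features give a guarantee that no fixed number of neighbors in the final vote can give.

\section{Concluding remarks}

We have determined the large sample price of the minimum distance transformation. With one neighbor per class, it inflates the error of the nearest neighbor classifier by a factor of at most $1+\pi/4$, and this factor can be approached. With three or more neighbors per class, the error is again at most twice the Bayes risk. This gives a reason for taking $r\ge3$ when the class sizes permit it.

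Some questions remain open. We have not found the exact value of $C_2$. For $J\ge3$, we have the best constant for $r=1$, but not the best bound at each value of $R^*$. Our results for $J\ge3$ also need (B2). Without it, the distance from a locally absent class can reveal the position of a point inside the region where other classes overlap, and $\T$ does not record this information. Finally, we have kept $r$ fixed. Its choice by cross-validation, and the rate of convergence in Theorem 1, need separate study.

\appendix
\section*{\hfill Appendix \hfill}

Multiplying the norm by a constant does not change the classifier, so we assume that its unit ball has volume $1$. Let $B(\x,s)$ be the closed ball of this norm, let $\mu$ be the distribution of $\X$, and put $m=Jr$. For a labeled point configuration $\omega$, let $\F(\x,\omega)\in(0,\infty]^m$ be the feature vector of $\x$ computed from the points of $\omega$ other than $\x$. Extend the training sample to an infinite i.i.d.\ sequence, and define the rescaled configurations
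$$\omega_n(s)=\{(n^{1/d}\X_i,Y_i):1\le i\le s\},\qquad \omega_n=\omega_n(n),\qquad \Pi_n=\omega_n(\nu_n),$$
where $\nu_n$ is an independent Poisson variable with mean $n$. The rescaling does not change the classifier either. Let ${\cal P}_\x$ consist of $J$ independent homogeneous Poisson processes on $\R^d$, the $j$-th having label $j$ and intensity $g_j(\x)$.

In each of these configurations, the distances between different pairs of points are almost surely different, even after an independent point is added. Consequently, {\it two points with finite feature vectors never have the same feature vector}. Otherwise, each would be the nearest neighbor of the other both in Class-1 and in Class-2.

We use three standard facts, where TV stands for total variation.
\begin{enumerate}
\item[(P1)] If independent point processes have at most one point each, present with probabilities $a_1,a_2,\ldots$, their superposition is within TV distance $\sum a_i^2$ of the Poisson process with the same mean measure. This follows by coupling Bernoulli and Poisson variables \citep[cf.][]{lecam}.
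\item[(P2)] The TV distance between two finite Poisson processes is at most the $L^1$ distance between their intensities.
\item[(P3)] (Mecke formula; see \citealp{last}, Chapter 4.) For a Poisson process $\Pi$ with mean measure $\lambda$ and $f\ge0$, we have $E\sum f(x_1,\ldots,x_l,\Pi)=\int Ef(x_1,\ldots,x_l,\Pi\cup\{x_1,\ldots,x_l\})\,d\lambda^l$, where the sum is over ordered $l$-tuples of distinct points of $\Pi$.
\end{enumerate}
Our first lemma is the usual local Poisson approximation \citep[cf.][]{penrose}. A Lebesgue point will mean a Lebesgue point of all of $g_1,\ldots,g_J$. Almost every point is of this kind.

\head{Lemma 1:} Let $\x$ be a Lebesgue point and $K<\infty$. After translation by $-n^{1/d}\x$, the restrictions of $\omega_n$ and of $\Pi_n$ to $B({\bf 0},K)$ converge in TV to that of ${\cal P}_\x$.

\noindent{\bf Proof:} Both translated processes have the intensities $g_j(\x+n^{-1/d}\uv)$, which converge to $g_j(\x)$ in $L^1(B({\bf 0},K))$. So (P2) gives the result for $\Pi_n$. Each point of $\omega_n$ falls in the ball with probability $O(1/n)$, and hence (P1) gives it for $\omega_n$. \hfill$\Box$

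\vspace{0.1in}
In Lemmas 2 and 3, we assume that ${\cal O}$ has positive measure. Let ${\cal C}=\{\tv\in\R^m:0<t_{j1}<\cdots<t_{jr}\mbox{ for all }j\}$ and ${\cal C}_M={\cal C}\cap(0,M)^m$. The volumes of the balls reaching the successive Class-$j$ neighbors of the origin in ${\cal P}_\x$ form a Poisson process on $(0,\infty)$ of rate $g_j(\x)$. So, on the event $\{\X\in{\cal O},Y=j\}$, the vector $\F({\bf 0},{\cal P}_\X)$ has the sub-probability density
\begin{equation}\label{eq:pj}
p_j(\tv)=\prod_{i=1}^J\prod_{l=1}^r\big(d\,t_{il}^{d-1}\big)\int_{\cal O}g_j(\x)\prod_{i=1}^Jg_i(\x)^re^{-g_i(\x)t_{ir}^d}\,d\x>0,\qquad \tv\in{\cal C}.
\end{equation}
By the Bayes formula, $\tilde q_j(\tv):=p_j(\tv)/\sum_ip_i(\tv)$ equals $q_j(t_{1r}^d,\ldots,t_{Jr}^d)$.

The next lemma describes the training feature vectors near a non-random point $\tv$. It allows a small change in the sample, which we shall need in order to separate the test case from the training data.

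\head{Lemma 2:} Fix $\z\in\R^d$, $M,\theta>0$ and labels $j_1,\ldots,j_k$. Let $\omega_n^\circ$ be random configurations such that, with probability tending to $1$,
\begin{equation}\label{eq:sand}
\omega_n(n-n^{2/3})\setminus B(n^{1/d}\z,M)\ \subseteq\ \omega_n^\circ\ \subseteq\ \omega_n(n+n^{2/3}).
\end{equation}
Consider the vectors $\F(\x,\omega_n^\circ)$, $\x\in\omega_n^\circ$. The probability that the first $k$ neighbors of $\tv$ among them are uniquely determined, lie within $\theta$ of $\tv$ and have the labels $j_1,\ldots,j_k$ converges to $\prod_{l}\tilde q_{j_l}(\tv)$ in Lebesgue measure on ${\cal C}_M$.

\noindent{\bf Proof:} Call a point $\x$ of a configuration $\omega$ {\it active} if $\F(\x,\omega)\in(0,M]^m$. Whether $\x$ is active, and its feature vector if it is, depend only on $\omega\cap B(\x,M)$. Let $\xi(\omega)$ be the point process of the labeled feature vectors of the active points.

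{\it Step 1 (passing to a Poisson sample).} The process $\Pi_n$ also satisfies (\ref{eq:sand}) with probability tending to $1$. Let $D_n$ consist of the points of $\omega_n(n+n^{2/3})$ that have index above $n-n^{2/3}$ or lie in $B(n^{1/d}\z,M)$. When both configurations satisfy (\ref{eq:sand}), $\xi(\omega_n^\circ)$ and $\xi(\Pi_n)$ differ only through the points of $\omega_n(n+n^{2/3})$ within distance $M$ of $D_n$. The expected number of these points is at most
$$3n^{2/3}+2n\,\mu\big(B(\z,2Mn^{-1/d})\big)+2n\,E\min\big\{1,\,3n^{2/3}\mu\big(B(\X,Mn^{-1/d})\big)\big\}.$$
This is $o(n)$, because $\mu$ has no atoms and $\mu(B(\x,Mn^{-1/d}))=O(1/n)$ at every Lebesgue point.

{\it Step 2 (independent blocks).} Partition $\R^d$ into a grid of cubes of side $\Lambda$, and fix $H,\delta>0$. Call an active point $\x$ of $\Pi_n$ in a cube $Q$ {\it inner} if $B(\x,M)\subseteq Q$. We retain an active point $\x\in Q$ if
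\begin{enumerate}
\item[(i)] it is inner,
\item[(ii)] $g(n^{-1/d}\y)\le H$ for all points $\y$ of $\Pi_n$ in $B(\x,M)$, and
\item[(iii)] no other inner point of $Q$ has its feature vector within $\delta$ of that of $\x$.
\end{enumerate}
Let $\zeta_Q$ be the part of $\xi(\Pi_n)$ that comes from the retained points of $Q$, and put $\zeta=\sum_Q\zeta_Q$. Since $\zeta_Q$ is a function of $\Pi_n\cap Q$, these processes are independent. A point of $\zeta_Q$ arises from an $(m+1)$-tuple of distinct points of $\Pi_n$, the first of which is in $Q$, and the intensity is at most $H$ at all of them. So (P3) and polar coordinates give
\begin{equation}\label{eq:block}
E\,\zeta_Q(A)\le c\,{\rm vol}(A)\quad\mbox{for all Borel }A\subseteq\R^m,\qquad c=\Lambda^dH^{m+1}(dM^{d-1})^m.
\end{equation}

By (P3), the expected number of active points that are not retained is $n$ times the probability that an independent point $(n^{1/d}\X,Y)$, added to $\Pi_n$, is active and not retained. We bound the upper limit of this probability by taking the three conditions in turn. By the Riemann--Lebesgue lemma, $n^{1/d}\X$ is asymptotically uniform modulo the grid. So (i) contributes $O(M/\Lambda)$. At a Lebesgue point $\x$ with $g(\x)<H$, we have
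$$g(\y)\,I\{g(\y)>H\}\le\frac{H}{H-g(\x)}\,|g(\y)-g(\x)|.$$
Hence the expected number of points of $\Pi_n\cap B(n^{1/d}\x,M)$ that violate (ii) tends to $0$, and (ii) contributes at most $P\{g(\X)\ge H\}$. By Lemma 1, (iii) contributes at most the probability that, in ${\cal P}_\X\cup\{({\bf 0},Y)\}$, the origin and another point within distance ${\rm diam}(Q)$ are both active and have feature vectors within $\delta$ of each other. Since finite feature vectors are distinct, this probability tends to $0$ as $\delta\to0$ for fixed $\Lambda$.

Thus the upper limit can be made arbitrarily small. By a diagonal argument, we can let $\Lambda$, $H$ and $\delta$ depend on $n$, varying so slowly that
\begin{equation}\label{eq:slow}
E\,\#\{\mbox{active points not retained}\}=o(n),\qquad c/n\to0,\qquad n^{1/m}\delta\to\infty .
\end{equation}

{\it Step 3 (a Poisson limit in the feature space).} By (P3), Lemma 1 and dominated convergence, $n^{-1}$ times the mean measure of the points of $\xi(\Pi_n)$ with label $j$ converges in TV to $p_jI_{{\cal C}_M}\,d\tv$. Locations outside ${\cal O}$ contribute nothing to the limit, since some coordinate of $\F({\bf 0},{\cal P}_\x)$ is infinite there. By (\ref{eq:block}) and (\ref{eq:slow}), the points of $\zeta$ with label $j$ therefore have an intensity $np_{n,j}$ with $p_{n,j}\to p_jI_{{\cal C}_M}$ in $L^1(\R^m)$.

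Fix $K$, and let $v_K$ be the volume of $\{\uv\in\R^m:|\uv|\le K\}$. By the {\it window} of a point process at $\tv$, we mean its image under $\vv\mapsto n^{1/m}(\vv-\tv)$, restricted to this ball. The window of $\zeta$ has the intensities $p_{n,j}(\tv+n^{-1/m}\uv)$. Since translation is continuous in $L^1$,
\begin{equation}\label{eq:int}
\int_{{\cal C}_M}\int_{|\uv|\le K}\big|p_{n,j}(\tv+n^{-1/m}\uv)-p_j(\tv)\big|\,d\uv\,d\tv\to0 .
\end{equation}
For large $n$, by (iii) and (\ref{eq:slow}), the window of each $\zeta_Q$ has at most one point. Let $a_Q(\tv)$ be the probability that it has one. We have $a_Q(\tv)\le cv_K/n$ by (\ref{eq:block}), and $\int\sum_Qa_Q(\tv)\,d\tv\le v_K$ by Fubini's theorem. So $\int\sum_Qa_Q(\tv)^2d\tv\to0$. Now (P1), (P2) and (\ref{eq:int}) show that the TV distance between the window of $\zeta$ at $\tv$ and a labeled Poisson process on the ball with constant intensities $p_1(\tv),\ldots,p_J(\tv)$ tends to $0$ in $L^1({\cal C}_M)$.

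A given feature vector appears in the window at $\tv$ only for $\tv$ in a set of volume $v_K/n$. Outside an event of vanishing probability, $\zeta$ and $\xi(\omega_n^\circ)$ differ by a set of expected size $o(n)$. So the probability that their windows differ tends to $0$ in $L^1({\cal C}_M)$. Also, for $\tv\in{\cal C}_M$ and large $n$, the feature vector of an inactive point cannot appear in the window. The same Poisson limit therefore holds for the window of all feature vectors of $\omega_n^\circ$. In this limit, there are no ties, and the labels are independent draws from $(\tilde q_1(\tv),\ldots,\tilde q_J(\tv))$, independent of the locations. The probability of having at least $k$ points tends to $1$ as $K\to\infty$. Since $Kn^{-1/m}<\theta$ for large $n$, the lemma follows. \hfill$\Box$

\head{Lemma 3:} Let $\z\in{\cal O}$ be a Lebesgue point, and put $\F_0=\F(n^{1/d}\z,\omega_n)$. The probability that the $k$ training feature vectors nearest to $\F_0$ have the labels $j_1,\ldots,j_k$ converges to $E\prod_l\tilde q_{j_l}(\F({\bf 0},{\cal P}_\z))$.

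\noindent{\bf Proof:} Fix $M$, and write $B=B(n^{1/d}\z,M)$. We first replace the training feature vectors by those of the configuration $\omega_n\setminus B$, keeping $\F_0$ unchanged. Given that $B$ contains exactly $s$ points, $\omega_n\cap B$ and $\omega_n\setminus B$ are independent. The latter is distributed as the first $n-s$ points of the infinite rescaled sequence that fall outside $B$. That configuration satisfies (\ref{eq:sand}) with probability tending to $1$, since each point falls in $B$ with probability $O(1/n)$.

The event $\{\F_0\in{\cal C}_M\}$, and the value of $\F_0$ on it, are determined by $\omega_n\cap B$. By Lemma 1, the law of $\F_0$ on the event $\{\F_0\in{\cal C}_M,\ \#(\omega_n\cap B)=s\}$ converges in TV to an absolutely continuous measure. So we can integrate the conclusion of Lemma 2 against this law. We can then sum over $s$, because $\#(\omega_n\cap B)$ is tight. It follows that, for every $\theta>0$, the probability that $\F_0\in{\cal C}_M$ and that its first $k$ neighbors lie within $\theta$ and have the labels $j_1,\ldots,j_k$ converges to
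\begin{equation}\label{eq:trunc}
E\Big[\prod_l\tilde q_{j_l}\big(\F({\bf 0},{\cal P}_\z)\big)\,I\big\{\F({\bf 0},{\cal P}_\z)\in{\cal C}_M\big\}\Big].
\end{equation}
Summing over the labels shows that, on $\{\F_0\in{\cal C}_M\}$, the distance of the $k$-th neighbor tends to $0$ in probability.

Now we put the points of $B$ back. A point outside $B(n^{1/d}\z,2M)$ is active in $\omega_n$ if and only if it is active in $\omega_n\setminus B$, and then it has the same feature vector in both. Consider the feature vectors of the active points inside $B(n^{1/d}\z,2M)$, in either configuration. Let $\theta_n$ be the distance from $\F_0$ to the union of these vectors and the complement of ${\cal C}_M$. The two collections of labeled feature vectors agree in the open ball of radius $\theta_n$ around $\F_0$.

The variable $\theta_n$ is a fixed function of the translated configuration in $B({\bf 0},3M)$. For ${\cal P}_\z$, this function is almost surely positive when $\F({\bf 0},{\cal P}_\z)\in{\cal C}_M$, because no distance from the origin equals a distance between two points of ${\cal P}_\z$. By Lemma 1,
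$$\lim_{\theta\to0}\ \lim_{n\to\infty}P(\F_0\in{\cal C}_M,\ \theta_n\le\theta)=0.$$
So the probability that $\F_0\in{\cal C}_M$ and its first $k$ neighbors differ in the two collections tends to $0$. Hence the limit (\ref{eq:trunc}) holds for the actual training feature vectors, and we let $M\to\infty$. \hfill$\Box$

\head{Lemma 4:} Let $J=2$. The probability that $g_2(\Z)=0$ and that one of the $k$ training feature vectors nearest to that of $\Z$ has label $2$ tends to $0$. The same holds with the classes interchanged.

\noindent{\bf Proof:} Give the test case the index $0$, and add it, with its label, to $\omega_n$. Let $\F_0^+,\ldots,\F_n^+$ be the feature vectors in this enlarged configuration. Then $\F_0^+$ is the feature vector of the test case. We work on the event that all these vectors are finite. This event is symmetric in the $n+1$ observations, and its probability tends to $1$.

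Call an index {\it isolated} if, in the enlarged configuration, no other point of its class lies within distance $H$. By Lemma 1, the probability $\beta_n$ that $0$ is isolated converges to $E\exp\{-g_Y(\X)H^d\}$, which tends to $0$ as $H\to\infty$. Let ${\cal I}$ be the set of the $k$ indices selected by the classifier. We first show that
\begin{equation}\label{eq:iso}
\lim_{H\to\infty}\ \limsup_{n\to\infty}P({\cal I}\mbox{ contains an isolated index})=0.
\end{equation}

Let $A$ be the set of $i\ge1$ for which the test case is one of the $m$ neighbors defining $\F_i^+$. For $i\notin A$, the vector $\F_i^+$ is the training feature vector of $\X_i$. By exchangeability, $E\,\#A\le m$, and the expected number of isolated indices in $A$ is at most $m\beta_n$.

Fix a positive integer $K$. For $a\ne i$, write $a\to i$ if fewer than $K+k$ indices $l\neq a$ satisfy $|\F_l^+-\F_a^+|<|\F_i^+-\F_a^+|$. If $\#A<K$, then $0\to i$ for all $i\in{\cal I}\setminus A$. We now use the cone argument of \cite{stone}. Cover $\R^m$ by $\gamma=\gamma(m)$ cones with apex $\F_i^+$, in each of which all angles are less than $\pi/3$. The feature vectors are distinct. So, among any collection of them in one cone, one that is farthest from the apex is strictly closer to all the others than to the apex. Hence at most $\gamma(K+k)$ indices $a$ satisfy $a\to i$. By exchangeability, the expected number of isolated $i$ with $0\to i$ is at most $\gamma(K+k)\beta_n$. Thus the probability in (\ref{eq:iso}) is at most
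$$m/K+\{m+\gamma(K+k)\}\beta_n+o(1).$$
Letting $n$, $H$ and $K$ tend to infinity in this order gives (\ref{eq:iso}).

Now suppose that $g_2(\Z)=0$, so that $Y_0=1$ almost surely. By Lemma 1, for large $M$, there are $r+k$ Class-1 points of $\omega_n$ within $M$ of $n^{1/d}\Z$, except on an event of arbitrarily small limiting probability. The Class-1 features of these points and of the test case lie in $(0,2M]$. Their Class-2 features differ from those of the test case by at most $M$. So all selected feature vectors are within $2M\sqrt m$ of $\F_0^+$. By Lemma 1 again, the Class-2 coordinates of $\F_0^+$ tend to infinity in probability. Hence, for any fixed $H$ and outside an event of vanishing probability, every selected index with label $2$ is isolated. The result follows from (\ref{eq:iso}). \hfill$\Box$

\head{Proof of Theorem 1:} Under (B2), $\X\notin{\cal O}$ has positive probability only if $J=2$. On this event, exactly one $T_j$ is finite, and $\qv(\T)=\etav(\X)=\ev_Y$. Given $\Z$, the label $Y_0$ is independent of the training sample. So Lemmas 3 and 4 and dominated convergence give
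\begin{equation}\label{eq:joint}
P(Y_0=j,\mbox{ the first $k$ neighbors have labels }j_1,\ldots,j_k)\to E\Big[\eta_j(\X)\prod_{l}q_{j_l}(\T)\Big]=E\Big[q_j(\T)\prod_{l}q_{j_l}(\T)\Big].
\end{equation}
The last equality holds since $\qv(\T)=E[\etav(\X)\mid\T]$. Taking $k=1$ gives the first expression for $L_r$. The second follows from $E|\etav|^2=E|\qv|^2+E|\etav-\qv|^2$.

By (\ref{eq:pj}), $\qv(\T)$ can be realized as the conditional expectation of $\etav(\X)$ given the distances of the first $r$ neighbors of the origin from each class in ${\cal P}_\X$. This is a bounded martingale in $r$. By the law of large numbers, the whole sequence of distances determines $g_1(\X),\ldots,g_J(\X)$. So the martingale converges to $\etav(\X)$ in $L^2$, and $L_r$ decreases to $\LNN$. Finally, $(\X,\T)$ has a positive density on ${\cal O}\times(0,\infty)^J$. If $L_r=\LNN$, then $\etav(\x)=\qv(\tv)$ almost everywhere on this product set, and hence $\etav$ is almost everywhere constant on ${\cal O}$. \hfill$\Box$

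\vspace{0.1in}
For two classes, we use the following notation in the rest of the Appendix:
$$S=I\{Y=1\}-I\{Y=2\},\qquad a=\eta_1(\X)-\eta_2(\X),\qquad V=\frac{T_2-T_1}{T_1+T_2},$$
with $V=a=\pm1$ when $\X\notin{\cal O}$. Then $E|a|=1-2R^*$, $Ea^2=1-2\LNN$ and $L_r=\frac12\min_hE\{S-h(\T)\}^2$. The next lemma is an invariance argument of the Hunt--Stein type. It says that only $V$ matters when the overall level of the density is widely spread.

\head{Lemma 5:} Consider a sequence of two-class problems in which $g_j(\X)=A_N\lambda_j$ for $j=1,2$. Suppose that $\lambda_1,\lambda_2>0$, that the law of $(\lambda_1,\lambda_2,Y)$ does not depend on $N$, and that $A_N$ is independent of this triple. Suppose also that $\log A_N$ has a unimodal density $\varphi_N$ with $\sup\varphi_N\to0$. Then $E\phi(q_1(\T))\to E\phi(P(Y=1\mid V))$ for every Lipschitz function $\phi$ on $[0,1]$. In particular,
$$L_r\to\bar L_r:=\tfrac12E\{S-E(S\mid V)\}^2 .$$

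\noindent{\bf Proof:} The vector $\T$ is a one-to-one function of $(V,-\log T_1)$. Here $V$ does not involve $A_N$, and $-\log T_1=\log A_N+\log(\lambda_1/G_1)$. By unimodality, $\int|\varphi_N(s+u)-\varphi_N(s)|\,ds\le2|u|\sup\varphi_N\to0$ for every $u$. Conditioning on $(\lambda_1,\lambda_2,G_1,G_2,Y)$, we see that the TV distance between the laws of $(Y,V,-\log T_1)$ and $(Y,V,\log A_N)$ tends to $0$. In the second triple, the last coordinate is independent of the first two.

If a statistic $W$ has the sub-densities $f_1$ and $f_2$ on $\{Y=1\}$ and $\{Y=2\}$, then
$$E\phi(P(Y=1\mid W))=\int(f_1+f_2)\,\phi\Big(\frac{f_1}{f_1+f_2}\Big).$$
The integrand is a Lipschitz function of $(f_1,f_2)$, and the first claim follows. For the second, take $\phi(p)=2p(1-p)$. \hfill$\Box$

\vspace{0.1in}
Lemma 5 applies to Example 1 with $A_N=g(\X)$ and $\lambda_j=\eta_j(\X)$. Indeed, $\log g(\X)$ is uniform on an interval of length $N$, and it is independent of the label and of the sign of the first coordinate.

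\head{Proof of Theorem 2:} (a) Given $\X$, the variables $T_1$ and $T_2$ are independent and exponential, with rates proportional to $1+a$ and $1-a$. So, for $|u|<1$,
\begin{equation}\label{eq:tail}
P(V>u\mid\X)=\frac{(1+a)(1-u)}{2(1-au)},\qquad P(V<-u\mid\X)=\frac{(1-a)(1-u)}{2(1+au)}.
\end{equation}
These formulas hold for $a=\pm1$ as well. For $0\le u<1$, put $\psi_u(x)=(1-x)/(1-u^2x)$. Taking the difference and the sum in (\ref{eq:tail}), we get
$$a\{P(V>u\mid\X)-P(V<-u\mid\X)\}=1-\psi_u(a^2),\qquad P(|V|>u\mid\X)=1-u\,\psi_u(a^2).$$
Let $h:[-1,1]\to[-1,1]$ be odd, non-decreasing and continuously differentiable. Since $S$ and $V$ are independent given $\X$,
\begin{align*}
E\big[\{S-h(V)\}^2\mid\X\big]&=1-2\int_0^1h'(u)\{1-\psi_u(a^2)\}\,du+2\int_0^1h(u)h'(u)\{1-u\,\psi_u(a^2)\}\,du\\
&=\{1-h(1)\}^2+2\int_0^1h'(u)\{1-u\,h(u)\}\,\psi_u(a^2)\,du\ =:\ \Phi_h(a^2).
\end{align*}
The derivative $\psi_u'(x)=-(1-u^2)/(1-u^2x)^2$ is negative and non-increasing on $[0,1]$, and the weight $h'(u)\{1-uh(u)\}$ is non-negative. So $\Phi_h$ is concave and non-increasing. By Jensen's inequality,
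$$2L_1\le E\,\Phi_h(a^2)\le\Phi_h(Ea^2)\le\Phi_h(b^2)\qquad\mbox{whenever } 0\le b\le (Ea^2)^{1/2}.$$

We choose $h=h_b$, where $h_b(u)=2b^2u/(1+b^2u^2)$. It has the required properties, since $h_b(1)\le1$ and $h_b'(u)=2b^2(1-b^2u^2)/(1+b^2u^2)^2\ge0$. Also, $1-uh_b(u)=(1-b^2u^2)/(1+b^2u^2)$. Substituting $w=bu$, we obtain
\begin{align*}
\Phi_{h_b}(b^2)&=\frac{(1-b^2)^2}{(1+b^2)^2}+4b(1-b^2)\int_0^b\frac{1-w^2}{(1+w^2)^3}\,dw\\
&=(1-b^2)\Big\{\frac{1-b^2}{(1+b^2)^2}+\frac{2b^2}{(1+b^2)^2}+\frac{b^2}{1+b^2}+b\arctan b\Big\}=(1-b^2)(1+b\arctan b).
\end{align*}
Therefore
\begin{equation}\label{eq:b}
L_1\le\tfrac12(1-b^2)(1+b\arctan b)\qquad\mbox{whenever }0\le b\le (Ea^2)^{1/2}.
\end{equation}
Taking $b=E|a|=1-2R^*$ gives $L_1\le\Psi(R^*)$.

\vspace{0.05in}\noindent
(b) In Example 1, $a$ takes the values $\pm b$ with equal probabilities, where $b=1-2\epsilon$. By (\ref{eq:tail}), the density of $V$ given $a$ is $f_a(v)=(1-a^2)/\{2(1-av)^2\}$ on $(-1,1)$. Hence
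$$E(S\mid V)=b\,\frac{f_b(V)-f_{-b}(V)}{f_b(V)+f_{-b}(V)}=h_b(V).$$
Lemma 5 now gives $L_1\to\frac12\Phi_{h_b}(b^2)=\Psi(\epsilon)$.

\vspace{0.05in}\noindent
(c) For $J=2$, take $b^2=Ea^2$ in (\ref{eq:b}). Since $b\arctan b\le\pi/4$, we get $L_1\le(1+\pi/4)\LNN$. For $J\ge3$, note that, given $\X$, the variable $\min_{i\ne j}T_i$ is exponential with rate $g(\X)-g_j(\X)$ and independent of $T_j$. So we can apply the two-class bound to Class-$j$ and the union of the other classes. This gives
\begin{align*}
L_1=\sum_jE\,{\rm Var}\big(I\{Y=j\}\mid\T\big)&\le\sum_jE\,{\rm Var}\Big(I\{Y=j\}\ \Big|\ T_j,\min_{i\ne j}T_i\Big)\\
&\le\Big(1+\frac\pi4\Big)\sum_jE\big[\eta_j(\X)\{1-\eta_j(\X)\}\big]=\Big(1+\frac\pi4\Big)\LNN.
\end{align*}
The second inequality of (c) follows from $\LNN\le2R^*$.

For $J=2$, letting $\epsilon\to0$ in (b) shows that both constants are the best possible. For $J\ge3$, start from Example 1 and multiply $g_1$ and $g_2$ by $1-\delta$. Add $J-2$ classes of total prior probability $\delta$, each uniform on the same bounded support. Then (B2) holds, and $T_3,\ldots,T_J$ are independent of $(Y,T_1,T_2)$. The law of $(Y,(1-\delta)T_1,(1-\delta)T_2)$ is within TV distance $\delta$ of the law of $(Y,T_1,T_2)$ in the two-class problem. In (\ref{eq:var}), it suffices to consider $\hv$ with values in the probability simplex. So, for every $r$, $L_r$ converges to its two-class value as $\delta\to0$. The same is true of $R^*$ and $\LNN$, and this proves sharpness for every $J$. \hfill$\Box$

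\head{Proof of Theorem 3:} Take $A_d$ to be the standard normal density of the last $d-1$ coordinates, evaluated at $\X$. Up to an additive constant, $-\log A_d$ is a gamma variable with shape $(d-1)/2$. So Lemma 5 applies, and $L_r\to\bar L_r$ as $d\to\infty$. The Bayes risk does not depend on $d$.

In the two classes, $\log\{g_1(\X)/g_2(\X)\}$ is normal with mean $\pm\Delta^2/2$ and variance $\Delta^2$. Its sub-densities are therefore $\kappa\,e^{\pm s/2}e^{-s^2/(2\Delta^2)}$, where $\kappa=e^{-\Delta^2/8}/(2\Delta\sqrt{2\pi})$. By monotone convergence, $R^*/\kappa\to\int e^{-|s|/2}ds=4$ as $\Delta\to\infty$.

Next, $V$ is a one-to-one function of $\log(T_2/T_1)=\log\{g_1(\X)/g_2(\X)\}+U$, where $U=\log(G_2/G_1)$. The sub-densities $f_\pm$ of this variable satisfy, as $\Delta\to\infty$,
$$\frac{f_\pm(s)}{\kappa}=E\Big[e^{\pm(s-U)/2}e^{-(s-U)^2/(2\Delta^2)}\Big]\ \uparrow\ \tau_r\,e^{\pm s/2},\qquad \tau_r=E\sqrt{G_1/G_2}=\frac{\Gamma(r+\frac12)\Gamma(r-\frac12)}{\Gamma(r)^2}.$$
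We have $\bar L_r=\int2f_+f_-/(f_++f_-)$, and the integrand increases in both arguments. So $\bar L_r/\kappa\to\tau_r\int{\rm sech}(s/2)\,ds=2\pi\tau_r$. The ratio of the two limits is $\pi\tau_r/2$, and $\tau_1=\pi/2$. \hfill$\Box$

\vspace{0.1in}
To prove Theorem 4, we need another choice of $\hv$ in (\ref{eq:var}). For $\wv\in(0,\infty)^J$, draw a level uniformly from $(0,\max_jw_j)$, and then draw an index uniformly from those $j$ for which $w_j$ exceeds this level. Let $\hv(\wv)$ be the probability vector of the resulting index. This is the cost sharing rule of \cite{little}, normalized to have sum $1$. It is continuous, homogeneous of degree $0$ and equivariant under permutations. For $J=2$ and $w_1\ge w_2$, its second coordinate is $w_2/(2w_1)$. Put $\rho_j(\wv)=|\ev_j-\hv(\wv)|^2$.

\head{Lemma 6:} If $r\in\{2,3\}$ and the coordinates of $\wv$ are distinct, then
$$\sum_{j=1}^J\Big\{(r-1)w_j\rho_j-w_j^2\frac{\partial\rho_j}{\partial w_j}\Big\}\le(r+1)\Big(\sum_{j=1}^Jw_j-\max_jw_j\Big).$$

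\noindent{\bf Proof:} By symmetry, assume that $w_1>\cdots>w_J$. Put $\uv_l=(\ev_1+\cdots+\ev_l)/l$, and let $\vv_l=\uv_l-\uv_{l-1}=(\ev_l-\uv_{l-1})/l$ for $l\ge2$. The vectors $\vv_l$ are orthogonal, and $|\vv_l|^2=c_l:=1/\{l(l-1)\}$. In the sums below, $l$ is always at least $2$. We have
$$\hv(\wv)=\ev_1+\sum_l\frac{w_l}{w_1}\vv_l,\qquad \ev_j=\ev_1+\sum_{l<j}\vv_l+j\vv_j\quad(j\ge2).$$

First let $r=3$, and write $D_j$ for the $j$-th summand. Both sides of the inequality are homogeneous of degree $1$, so we may evaluate them at $w_1=1$. Since $\rho_1=w_1^{-2}\sum_lc_lw_l^2$, we get $D_1=4\sum_lc_lw_l^2$. For $j\ge2$, using $|\ev_j-\ev_1|^2=2$, we get
$$\rho_j=2-2\sum_{l<j}c_lw_l-2jc_jw_j+\sum_lc_lw_l^2,\qquad \frac{\partial\rho_j}{\partial w_j}=-2c_j(j-w_j),$$
and hence
$$D_j=4w_j-2jc_jw_j^2-4w_j\sum_{l<j}c_lw_l+2w_j\sum_{l\ne j}c_lw_l^2 .$$
Adding these expressions gives
$$\sum_{j=1}^JD_j=4\sum_{j\ge2}w_j-2\sum_{j\ge2}(j-2)c_jw_j^2-2\sum_{2\le l<j}w_lw_j\big\{c_l(2-w_l)-c_jw_j\big\}.$$
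For $l<j$, we have $c_l(2-w_l)\ge c_l\ge c_jw_j$. So the last two sums are non-negative, and the case $r=3$ follows.

For $r=2$, the left side is $\sum_jD_j-\sum_jw_j\rho_j$. With $W=\sum_jw_j$, the quantity $\sum_jw_j|\ev_j-\hv|^2$ is smallest at $\hv=\wv/W$. Therefore $\sum_jw_j\rho_j\ge W-\sum_jw_j^2/W\ge W-\max_jw_j$, which completes the proof. \hfill$\Box$

\head{Proof of Theorem 4:} The value of $C_1$ is given by Theorem 2(c).

{\it Upper bounds.} Let $r\in\{2,3\}$. In (\ref{eq:var}), use $\hv(1/T_1,\ldots,1/T_J)$ when $\T$ is finite. Otherwise, use the unit vector of the only finite coordinate, which has zero loss. Condition on $\X=\x\in{\cal O}$, and put $w_j=1/\{g(\x)T_j\}$. By homogeneity, our choice equals $\hv(\wv)$. The variables $1/w_j$ are independent and gamma distributed with shape $r$ and rates $\eta_j=\eta_j(\x)$. In particular, $Ew_j=\eta_j/(r-1)$.

As a function of $w_j$, the loss $\rho_j$ is bounded, continuous and piecewise smooth, and $w_j\,\partial\rho_j/\partial w_j$ is bounded. Since $r\ge2$, the gamma density vanishes at $0$ and at $\infty$. Integration by parts in the variable $1/w_j$ \citep[as in][]{hudson,berger} therefore gives
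$$\eta_j\,E\rho_j=E\Big\{(r-1)w_j\rho_j-w_j^2\frac{\partial\rho_j}{\partial w_j}\Big\}.$$
Let $j^*$ maximize $\eta_j$. By Lemma 6,
$$E\big[|\ev_Y-\hv(\wv)|^2\mid\X=\x\big]=\sum_j\eta_jE\rho_j\le(r+1)\sum_{j\ne j^*}Ew_j=\frac{r+1}{r-1}\,(1-\eta_{j^*}).$$
Hence $L_2\le3R^*$ and $L_3\le2R^*$. By Theorem 1, $L_r\le2R^*$ for all $r\ge3$.

{\it Lower bounds.} By the last paragraph of the proof of Theorem 2, it is enough to consider Example 1. There, $L_r\ge\LNN=2\epsilon(1-\epsilon)$, and so $C_r\ge2$ for all $r$. Now let $r=2$ and $b=1-2\epsilon$. Since $G_1/(G_1+G_2)$ has the Beta$(2,2)$ distribution, a change of variable shows that the density of $V$ given $a$ is
$$f_a(v)=\frac34\,\frac{(1-a^2)^2(1-v^2)}{(1-av)^4},\qquad|v|<1.$$
Using $E(S\mid V)=b(f_b-f_{-b})/(f_b+f_{-b})$ in Lemma 5, we get
$$\bar L_2=\frac{1-b^2}{2}+b^2\int_{-1}^1\frac{f_bf_{-b}}{f_b+f_{-b}}\,dv=\frac{1-b^2}{2}+\frac34b^2(1-b^2)^2\int_0^1\frac{(1-v^2)\,dv}{1+6b^2v^2+b^4v^4}.$$
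The last integral is smallest at $b=1$. There, the substitution $y=v+1/v$ turns it into $\int_2^\infty(y^2+4)^{-1}dy=\pi/8$. Consequently,
$$\frac{\bar L_2}{\epsilon}\ge2(1-\epsilon)+\frac{3\pi}{2}\,\epsilon(1-\epsilon)^2(1-2\epsilon)^2 .$$
At $\epsilon=0.05$, the right side exceeds $2.072$. \hfill$\Box$

\head{Proof of Theorem 5:} The formula for $L_{1,k}$ follows from (\ref{eq:joint}). Writing $p_*=\min(p,1-p)$, we have
\begin{equation}\label{eq:alpha}
\alpha_k(p)=p_*+(1-2p_*)\,P\{{\rm Bin}(k,p_*)>k/2\}.
\end{equation}
So, as $k\to\infty$, $L_{1,k}$ converges to $E\min\{q_1(\T),q_2(\T)\}$, the smallest error rate of a rule based on $\T$. The rule that selects the class with the smaller $T_j$ chooses Class-$j$ with conditional probability $\eta_j(\X)$, and hence it has the error rate $\LNN$. This proves that $\lim_kL_{1,k}\le\LNN$.

In Example 1, Lemma 5 gives $L_{1,k}\to E\,\alpha_k(\bar q)$ as $N\to\infty$, where $\bar q=\{1+h_b(V)\}/2$ and $b=1-2\epsilon$. Let $\epsilon\le1/4$. Since $\bar q>1/2$ exactly when $T_1<T_2$, we have $E\min(\bar q,1-\bar q)=\LNN=2\epsilon(1-\epsilon)$. On the event $\{1/3\le V\le2/3\}$, we have $6/37\le h_b(V)\le12/13$. So the second term of (\ref{eq:alpha}) at $p=\bar q$ is at least some $\delta_k>0$ that does not depend on $\epsilon$. The density of $V$ is at least $f_b/2\ge(1-b^2)/4=\epsilon(1-\epsilon)$ on $(0,1)$, with $f_b$ as in the proof of Theorem 2(b). Hence this event has probability at least $\epsilon(1-\epsilon)/3$, and
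$$E\,\alpha_k(\bar q)\ge(2+\delta_k/3)\,\epsilon(1-\epsilon).$$
This exceeds $2\epsilon=2R^*$ when $\epsilon$ is small. For such an $\epsilon$ and all large $N$, we get $L_{1,k}>2R^*$. \hfill$\Box$

\end{document}
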